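# Min-Max Optimization by Least Action: A Sharp Barrier for Gradient Lagrangians with Constant Friction

Claude

*Autonomous unpublished manuscript*

## Abstract

Mechanical models are a popular source of optimizers, and Least Action Dynamics (LEAD) carries this approach over to min-max games. One may hope that better forces would give a method for all convex-concave games. In this paper, we study continuous-time, single-particle actions with constant friction $\mu$. They are coordinate-free, regular in the velocity and linear in the payoff value, and otherwise depend in any smooth way on the velocity and the gradient. With at least two variables per player, every such action fails on some smooth convex-concave game. Next, we quantify the failure. If both players have mobility (speed per unit of a small constant gradient) at least $\eta>0$, then for every $L>\mu/\eta$ some $L$-smooth, strongly convex-concave game carries a periodic orbit. The orbit is attracting when the Lagrangian is convex in the velocity. The constant is sharp: LEAD, at the only charge for which it is a least action dynamics, drives the gradient to zero whenever $L<\mu/\eta$. Finally, we construct an action containing the Hessian that solves every smooth convex-concave game with a saddle point. In this model, two derivatives are therefore necessary and sufficient.

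## 1 Introduction

In convex minimization, the principle of least action is a reliable guide. The action $\int e^{\mu t}(\frac12|\dot x|^2-f)\,dt$ produces the heavy ball, which converges for every friction $\mu>0$ without knowledge of the curvature (Alvarez, 2000). Time-dependent versions produce accelerated methods (Wibisono et al., 2016).

Askari Hemmat et al. (2023) brought this viewpoint to games. Their method, LEAD, opposes rotation with a magnetic force built from the mixed Hessian, and they analyze it on a class of quadratic games. They suggest extending the analysis to general convex-concave games, and exploring other forces.

We determine how far these suggestions can be taken while keeping a time-invariant action built from the payoff and its gradient. All such actions meet the same barrier, $\eta L\le\mu$. Here $\eta L$ bounds the relative rate at which the gradient changes under descent-ascent with mobility $\eta$, and $\mu$ is the rate at which momentum is forgotten. The barrier thus requires overdamping. No nonlinear kinetic energy, magnetic field or gradient penalty in this class relaxes it.

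Our contributions are as follows.

- In Section 3, we show that LEAD comes from a convex Lagrangian exactly when its charge is $q=2/\mu$.
- In Section 4.1, we prove the main result. Every action of order one (Definition 1) fails on a convex-concave game with $n\ge2$ variables per player. With mobilities at least $\eta>0$, it cycles on a strongly convex-concave game for every $L>\mu/\eta$.
- In Sections 4.2 and 4.3, we show that the result is sharp in two senses: the constant is attained, and an action of order two removes the barrier.
- In Section 5, we compare with optimistic dynamics. They use the same derivatives and have no barrier, so the obstruction lies in the variational structure.

## 2 Problem Setting

**Notation.** We write $z=(x,y)\in\mathbb R^n\times\mathbb R^n$ and $v=\dot z$. The index $j\in\{x,y\}$ denotes a player. Matrices are in blackboard bold. For a payoff $f$, set

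$$F=\begin{bmatrix}\nabla_xf\\-\nabla_yf\end{bmatrix},\qquad \mathbb J=\nabla F=\mathbb S+\mathbb K,\qquad \mathbb S=\begin{bmatrix}\nabla_{xx}f&0\\0&-\nabla_{yy}f\end{bmatrix},\qquad \mathbb K=\begin{bmatrix}0&\nabla_{xy}f\\-\nabla_{yx}f&0\end{bmatrix}.$$

**Setting.** A *game* is a $C^\infty$ function $f$ that is convex in $x$, concave in $y$, and has a saddle point $z^*$. Thus $\mathbb S\succeq0$ and $F(z)\cdot(z-z^*)\ge0$. A game is *$L$-smooth* if $\|\nabla^2f\|\le L$. It is *strongly convex-concave* if $\mathbb S\succeq h\mathbb I$ for some constant $h>0$.

A dynamics *solves* a game if every solution exists for all $t\ge0$ and satisfies $\nabla f(z(t))\to0$.

**Definition 1.** An *action of order $k$* is a functional

$$\int e^{\mu t}\Big[\Lambda\big(\dot z,\nabla f(z),\dots,\nabla^kf(z)\big)-c\,f(z)\Big]dt, \tag{1}$$

where $\mu>0$, $c\in\mathbb R$ and the smooth function $\Lambda$ are fixed before the game is chosen. We require two properties.

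- *Coordinate-free:* $\Lambda$ is invariant under separate orthogonal changes of coordinates for $x$ and for $y$.
- *Regular:* $\nabla_v^2\Lambda$ is invertible at all arguments that arise from games.

The action is *convex* if $\nabla_v^2\Lambda\succ0$. Its dynamics are its Euler–Lagrange equations.

The players may have different masses and coupling strengths. Masses of opposite sign are allowed, as in $\frac12|\dot x|^2-\frac12|\dot y|^2-f$, which gives descent-ascent with momentum.

## 3 Optimization Mechanics

Consider an action of order one. Up to a total derivative, $-ce^{\mu t}f$ equals $\frac c\mu e^{\mu t}\nabla f\cdot v$. We absorb this term into $\Lambda$, take $c=0$, and write $\Lambda=\Lambda(v,F)$. The equations of motion are

$$\dot p+\mu p=\mathbb J^\top u,\qquad p=\nabla_v\Lambda,\qquad u=\nabla_F\Lambda. \tag{2}$$

A smooth function invariant under a compact orthogonal group is a smooth function of any finite generating set of invariant polynomials (Schwarz, 1975). Here the generators are the six inner products $|v_j|^2$, $v_j\cdot F_j$, $|F_j|^2$. Differentiating gives

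$$p_j=m_jv_j+b_jF_j,\qquad u_j=b_jv_j-d_jF_j, \tag{3}$$

where $m_j,b_j,d_j$ are smooth functions of the six inner products. Regularity gives $m_j(0)\neq0$.

**Mobility.** Where $f$ is affine, (2) reads $\dot p=-\mu p$. For small $F$ and $p$, the particle therefore settles at the terminal velocity defined by $p=0$. To first order this velocity is $v_j=-\eta_jF_j$, where

$$\eta_j=b_j(0)/m_j(0).$$

We call $\eta_j$ the *mobility* of player $j$. It plays the role of a learning rate.

**A quadratic family.** The Lagrangian $\Lambda_{\eta,d}=\frac12|v|^2+\eta F\cdot v-\frac d2|F|^2$ has both mobilities equal to $\eta$, and yields

$$\ddot z+\mu\dot z+\mu\eta F+2\eta\,\mathbb K\dot z+d\,\mathbb J^\top F=0. \tag{4}$$

The last term is the one used in consensus optimization (Mescheder et al., 2017) and Hamiltonian gradient descent (Abernethy et al., 2019). The LEAD equation with charge $q$ is

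$$\ddot z+\mu\dot z+F+q\,\mathbb K\dot z=0. \tag{5}$$

**Proposition 1.** *If $q\mu=2$, then on every game (5) is the dynamics of $\Lambda_{1/\mu,0}$. If $q\mu\ne2$, then on the game $f=x\cdot y$, equation (5) is not the Euler–Lagrange equation of any smooth Lagrangian $\mathcal L(t,z,v)$ with $\nabla_v^2\mathcal L\succ0$.*

(Proof in Appendix A.)

In particular, the charge $q=\mu+2/\mu$ used in Theorem 1 of Askari Hemmat et al. (2023) does not come from a convex action.

## 4 Convergence Analysis

### 4.1 A Lower Bound for All Actions of Order One

**Theorem 1.** *Let $n\ge2$, and fix any action of order one.*

*(i) There is a game with Lipschitz gradient, and a solution on $[0,\infty)$, with $\inf_t|\nabla f(z(t))|>0$. If the action is convex, this happens for a nonempty open set of initial states.*

*(ii) Suppose that $\eta=\min(\eta_x,\eta_y)>0$, and let*

$$\boxed{L>\mu/\eta.}$$

*Then some $L$-smooth, strongly convex-concave game has a nonconstant periodic solution. Along it, $\nabla f\ne0$ and $\nabla_{xy}f=0$. If the action is convex, the orbit is exponentially attracting.*

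(Proof in Appendix B.)

In the construction, both players move slowly around circles, each with momentum perpendicular to its velocity. Such a motion satisfies (2) with a block-diagonal Hessian of norm close to $\mu/\eta$, whatever $\Lambda$ is. A weakly coupled quadratic game supplies the circulating gradient. We then alter its Hessian in a thin tube around the orbit, so that the particle sees no coupling at all. Finally, third derivatives are chosen to make the orbit attracting.

Positive mobility is needed in (ii). For $\eta=0$ and $d>0$, equation (4) is the heavy ball on $\frac d2|F|^2$. It solves all strongly convex-concave games by LaSalle's principle, but it stalls where $f$ is affine.

Since the orbit is attracting, the symmetry assumptions are needed only to quadratic order.

**Corollary 1.** *Let $n\ge2$, and let $\ell(z,v,F,\varphi)$ be smooth near $0$. Suppose that*

$$\lim_{\varepsilon\to0}\varepsilon^{-2}\big[\ell(\varepsilon z,\varepsilon v,\varepsilon F,\varepsilon^2\varphi)-\ell(0)\big]=\Lambda(v,F)-c\varphi,$$

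*where the right side defines a convex action of order one with mobilities at least $\eta>0$. Then for every $L>\mu/\eta$, the dynamics of $\int e^{\mu t}\ell(z,\dot z,F,f)\,dt$ have an attracting nonconstant periodic orbit on some $L$-smooth, strongly convex-concave game.*

(Proof in Appendix C.)

This admits coordinatewise kinetic energies, Bregman kinetic energies that are Euclidean to second order at the origin, and nonlinear dependence on the payoff value.

### 4.2 The Constant Is Attained

**Theorem 2.** *Let $\eta>0$, $d>-\eta^2$ and $L<\mu/\eta$. Then (4) solves every $L$-smooth game, in every dimension.*

(Proof in Appendix D.)

Among actions of order one with friction $\mu$ and both mobilities $1/\mu$, none tolerates more curvature than LEAD with $q=2/\mu$. Adding a consensus term, however large, leaves the threshold unchanged.

### 4.3 An Action of Order Two

**Theorem 3.** *Let $\mu,\eta>0$ and $\lambda=2\eta/\mu$. On every game, every solution of the convex action*

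$$\int \tfrac12 e^{\mu t}\,\big|(\mathbb I+\lambda\mathbb J)\dot z+\eta F\big|^2\,dt \tag{6}$$

*exists for all $t\ge0$ and converges to a saddle point.*

(Proof in Appendix E.)

Theorems 1 and 3 show that, for $n\ge2$, the least order of an action that solves all games is exactly two.

## 5 Comparison of Curvature Tolerance

Equation (2) uses the gradient and Hessian-vector products. The high-resolution equation of optimistic gradient descent-ascent,

$$\ddot z+\mu\dot z+F+q\,\mathbb J\dot z=0, \tag{7}$$

uses the same information. Its convergence on monotone problems is known (see Chavdarova et al., 2021). For completeness, Appendix F checks that it solves every game when $q\mu>1$. By Theorem 1, it then cannot come from an action of order one.

| Dynamics | Order of action | Behavior on $L$-smooth games ($n\ge2$) |
|---|---|---|
| Any action with mobilities $\ge\eta>0$ | 1 | cycles on some game if $L>\mu/\eta$ |
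| Family (4), $\eta>0$, $d>-\eta^2$ | 1 | solves all if $L<\mu/\eta$ |
| LEAD, $q=2/\mu$ | 1 | threshold $L=\mu^2$ |
| Optimistic equation (7), $q\mu>1$ | none of order 1 | solves all, for every $L$ |
| Action (6) | 2 | solves all, for every $L$ |

## 6 Related Work

**Game Optimization.** Chavdarova et al. (2022) survey continuous-time methods for games. The impossibility results of Letcher (2021), Hsieh et al. (2021) and Milionis et al. (2022) concern games outside the unconstrained convex-concave class, as does the recent counterexample of Mourrat (2026) for descent-ascent. Our games are convex-concave, and standard methods solve them.

The closest threshold result is that of Attouch and Maingé (2011). They prove convergence of the heavy ball with a $\lambda$-cocoercive operator when $\lambda\mu^2>1$, and show sharpness with a linear example. Our threshold has the same form. Their lower bound concerns one equation with no magnetic term, whereas Theorem 1 covers every action of order one and gives attracting orbits. The Lyapunov function in Theorem 2 is of the type used for (7) by Chavdarova et al. (2021).

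**Single-objective Optimization and Dynamical Systems.** Exponentially weighted actions and their Hamiltonian forms underlie the work of Wibisono et al. (2016), Maddison et al. (2018) and França et al. (2020). Goujaud et al. (2023) disprove acceleration of the discrete heavy ball by building an objective around a prescribed rotating cycle, and we follow that general strategy.

Several other ingredients are classical. Proposition 1 applies a Helmholtz condition from the inverse problem of the calculus of variations (Douglas, 1941). The proof of Theorem 1 uses a standard logarithmic cutoff and an eigenvalue count of Kelvin–Tait–Chetaev type. Action (6) applies the Lagrangian of Mañé (1992) to the regularized Newton flow of Attouch and Svaiter (2011), in the coordinates of Minty (1962).

## 7 Conclusion and Future Direction

In the model of Definition 1, with at least two variables per player, no action built from the payoff and its gradient solves all convex-concave games. With equal positive mobilities, the best possible curvature threshold is $\mu/\eta$, and variational LEAD already attains it. To go further within this model, the Hessian must enter the action.

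Our lower bound does not cover time-dependent schedules, auxiliary particles, discrete actions, or charges $q\ne2/\mu$, which are not given by a convex action. We also leave open the case $n=1$ and the boundary $L=\mu/\eta$.

## A Proof of Proposition 1

The first claim is (4) with $\eta=1/\mu$ and $d=0$.

For the second, take $f=x\cdot y$. Then $\mathbb K^2=-\mathbb I$, and (5) reads $\ddot z+\mathbb D\dot z+\mathbb Kz=0$ with $\mathbb D=\mu\mathbb I+q\mathbb K$. Suppose that this is the Euler–Lagrange equation of $\mathcal L$.

Along the zero solution, let $\mathbb M=\mathcal L_{vv}\succ0$, $\mathbb B=\mathcal L_{vz}$ and $\mathbb C=\mathcal L_{zz}$. The linearized equation is

$$\mathbb M\ddot\delta+(\dot{\mathbb M}+\mathbb B-\mathbb B^\top)\dot\delta+(\dot{\mathbb B}-\mathbb C)\delta=0.$$

Hence $\mathbb M\mathbb D=\dot{\mathbb M}+\mathbb B-\mathbb B^\top$ and $\mathbb M\mathbb K=\dot{\mathbb B}-\mathbb C$. The symmetric and skew parts of the first identity are

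$$\dot{\mathbb M}=\tfrac12(\mathbb M\mathbb D+\mathbb D^\top\mathbb M),\qquad \mathbb B-\mathbb B^\top=\tfrac12(\mathbb M\mathbb D-\mathbb D^\top\mathbb M).$$

The skew part of the second identity then gives

$$\mathbb M\mathbb K-\mathbb K^\top\mathbb M=\tfrac12(\dot{\mathbb M}\mathbb D-\mathbb D^\top\dot{\mathbb M})=\tfrac14\big(\mathbb M\mathbb D^2-(\mathbb D^\top)^2\mathbb M\big).$$

So $\mathbb M(\mathbb K-\mathbb D^2/4)$ is symmetric. Since $\mathbb M\succ0$, the matrix $\mathbb K-\mathbb D^2/4$ has real spectrum. Its eigenvalues are $(q^2-\mu^2)/4\pm i(1-q\mu/2)$, so $q\mu=2$. ∎

## B Proof of Theorem 1

In each player's space, identify the plane of the first two coordinates with $\mathbb C$. As a linear map, $i$ is the quarter turn on this plane and zero on the other coordinates. Let $\mathbb U_t$ rotate both planes by the angle $t$ and fix the other coordinates.

### B.1 Terminal velocities

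Fix a small $\varepsilon>0$. For $\theta\in[0,\pi/2]$, consider the gradient $F=(r_x,r_y)$ with real components

$$r_x=\varepsilon\cos\theta,\qquad r_y=\varepsilon\sin\theta.$$

By regularity and the implicit function theorem, $\nabla_v\Lambda(v,F)=0$ has a solution $v^*(\theta)=O(\varepsilon)$ that is smooth in $\theta$. By (3),

$$v_j^*=-s_j^*,\qquad s_j^*=\phi_jr_j,\qquad \phi_j=(b_j/m_j)(v^*,F).$$

As $\varepsilon\to0$, we have $\phi_j\to\eta_j$ and $\nabla_v^2\Lambda(v^*,F)\to\operatorname{diag}(m_x(0)\mathbb I,m_y(0)\mathbb I)$, uniformly in $\theta$.

There are two cases: either $s_x^*\le0$ and $s_y^*\le0$ at some $\theta$, or this never happens. Under the hypothesis of (ii), the second case holds for small $\varepsilon$.

### B.2 First case: stalling or escape

Fix $\theta$ with $s_x^*,s_y^*\le0$. Choose a smooth convex $\rho:\mathbb R\to\mathbb R$ with bounded second derivative, $\rho'(0)=0$, and $\rho'=1$ on $[1,\infty)$. The game

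$$f=r_x\rho(x_1)-r_y\rho(y_1)$$

has a saddle point at $0$. On the region $\{x_1,y_1>1\}$ it has $F=(r_x,r_y)$ and $\mathbb J=0$.

In this region $p(t)=e^{-\mu t}p(0)$. If $v(0)$ is near $v^*$, then $v(t)=v^*+O(e^{-\mu t}|p(0)|)$. Since $v_x^*,v_y^*\ge0$, the coordinates $x_1$ and $y_1$ decrease by at most $O(|p(0)|)$ over all time.

Every solution with $x_1(0),y_1(0)>2$ and $v(0)$ close enough to $v^*$ therefore stays in the region, where $|\nabla f|=\varepsilon$. This proves (i) in the first case.

### B.3 Second case: a rotating state

We have $s_y^*(0)=0$, so $s_x^*(0)>0$. Let $\theta_2\le\pi/2$ be the first zero of $s_x^*$; it exists because $s_x^*(\pi/2)=0$. Then $s_y^*(\theta_2)>0$. Let $\theta_1$ be the last zero of $s_y^*$ before $\theta_2$.

Both speeds are positive on $(\theta_1,\theta_2)$. The quantity $r_xs_x^*-r_ys_y^*$ is positive at $\theta_1$ and negative at $\theta_2$. Choose a compact interval $I\subset(\theta_1,\theta_2)$ with the same signs at its endpoints. On $I$, the numbers $r_j$, $s_j^*$ and $\phi_j$ are positive, and $b_j=m_j\phi_j\ne0$.

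Fix $L>\max_{j,\,\theta\in I}\mu/\phi_j$. In case (ii), the given $L$ qualifies when $\varepsilon$ is small.

For parameters $\omega$ and $\tau$, we look for a state

$$v_j=-s_j,\qquad F_j=r_j(1+i\kappa_j)$$

that satisfies, for both players,

$$m_js_j=b_jr_j,\qquad \kappa_j\Big(\mu+\tau\frac{d_j}{b_j}\Big)=\omega. \tag{8}$$

The coefficients are evaluated at this state.

At $\omega=\tau=0$, a solution is $s=s^*(\theta)$, $\kappa=0$. There, the derivative of (8) in $(s,\kappa)$ is block triangular. One diagonal block is $\mu\mathbb I$. The other is $\nabla_v^2\Lambda$ restricted to the two real axes, which is invertible for small $\varepsilon$.

The implicit function theorem thus gives a solution for all small $\omega,\tau$. It is continuous in $\theta\in I$ and tends uniformly to $(s^*,0)$ as $(\omega,\tau)\to0$. Take $\omega,\tau>0$ small. Then $s_j,\kappa_j>0$, and by the intermediate value theorem some $\theta\in I$ also satisfies

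$$r_xs_x=r_ys_y. \tag{9}$$

Write $(v_0,F_0)$ for this state. For each player, dropping the index $j$, define

$$\mathbb P=\sigma\begin{bmatrix}\kappa^2&-\kappa\\-\kappa&1\end{bmatrix}+\tau\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad \sigma=\frac{\omega r}{\kappa s}=\Big(\mu+\tau\frac db\Big)\frac rs.$$

Then $\mathbb P\succ0$. Moreover $\|\mathbb P\|\le\sigma(1+\kappa^2)+\tau<L$ for small $\omega,\tau$, because $\sigma-\mu/\phi\to0$ uniformly on $I$.

By (3) and (8), in real coordinates,

$$v=(-s,0),\qquad p=(0,\,br\kappa),\qquad u=(-bs-dr,\,-dr\kappa). \tag{10}$$

Using $\sigma\kappa s=\omega r$ and $\kappa u_1-u_2=-\kappa bs$, we get

$$\mathbb Pv=\omega r(-\kappa,1),\qquad \mathbb Pu=(-\omega br\kappa,\ \omega br-\tau dr\kappa)=br\kappa\,(-\omega,\mu).$$

The last equality is the second equation in (8). In complex notation,

$$\mathbb P_jv_j=i\omega F_j,\qquad \mathbb P_ju_j=(\mu+i\omega)p_j. \tag{11}$$

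### B.4 A game that contains the orbit

Let $z_0=(is_x/\omega,\,is_y/\omega)$, and let $\Gamma$ be the circle traced by $z(t)=\mathbb U_{\omega t}z_0$. Then $\dot z(0)=v_0$. Define

$$f_0=\frac{h_x}2|x|^2-\frac{h_y}2|y|^2-a\,x\cdot(iy),\qquad h_j=\frac{\omega\kappa_jr_j}{s_j}>0,\qquad a=\frac{\omega r_x}{s_y}=\frac{\omega r_y}{s_x}.$$

The two expressions for $a$ agree by (9). The function $f_0$ is invariant under $\mathbb U_t$. Its vector field is $(h_xx-a\,iy,\ h_yy-a\,ix)$, which equals $F_0$ at $z_0$.

Let $\mathcal C$ be the set of symmetric matrices $\mathbb H$ with $\mathbb H_{xx}\succ0$, $\mathbb H_{yy}\prec0$ and $\|\mathbb H\|<L$. It is open, convex, and invariant under conjugation by $\mathbb U_t$. Since $h_j,a=O(\omega)$, the Hessian $\mathbb H_0$ of $f_0$ lies in $\mathcal C$ for small $\omega$.

Extend $\mathbb P_j$ by $h_j\mathbb I$ on the remaining coordinates, and set $\mathbb H_1=\operatorname{diag}(\mathbb P_x,-\mathbb P_y)\in\mathcal C$. Differentiating the vector field of $f_0$ along $\Gamma$ shows that its Jacobian maps $v_0$ to $i\omega F_0$. By (11), so does $\operatorname{diag}(\mathbb P_x,\mathbb P_y)$. Hence

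$$(\mathbb H_1-\mathbb H_0)v_0=0. \tag{12}$$

Each point near $\Gamma$ can be written uniquely as $\mathbb U_t(z_0+\xi)$, with $t\in\mathbb R/2\pi\mathbb Z$ and $\xi\perp v_0$ small. For a vector $e\perp v_0$ and a number $\Omega\ge0$, both chosen in B.5, set

$$\psi=\tfrac12\,\xi^\top(\mathbb H_1-\mathbb H_0)\xi-\tfrac\Omega2\,(e\cdot\xi)|\xi|^2. \tag{13}$$

This function is smooth and invariant under $\mathbb U_t$. It vanishes on $\Gamma$ together with its gradient. The derivative of $\xi$ at $z_0$ is the orthogonal projection onto $v_0^\perp$, so (12) gives $\nabla^2\psi(z_0)=\mathbb H_1-\mathbb H_0$.

To cut $\psi$ off, let $\varrho$ be the distance to $\Gamma$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. For large $N$, define

$$f=f_0+\chi_N\psi,\qquad \chi_N=\chi(N^{-1}\log\varrho).$$

Thus $f=f_0+\psi$ for $\varrho\le e^{-2N}$, and $f=f_0$ for $\varrho\ge e^{-N}$. With constants independent of $N$,

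$$|\psi|=O(\varrho^2),\qquad |\nabla\psi|=O(\varrho),\qquad |\nabla\chi_N|=O\Big(\frac1{N\varrho}\Big),\qquad \|\nabla^2\chi_N\|=O\Big(\frac1{N\varrho^2}\Big).$$

At the point $\mathbb U_t(z_0+\xi)$ of the tube, it follows that

$$\nabla^2f=(1-\chi_N)\mathbb H_0+\chi_N\,\mathbb U_t\mathbb H_1\mathbb U_t^\top+O(1/N).$$

The convex combinations on the right range over a compact subset of $\mathcal C$. For large $N$, all Hessians of $f$ therefore lie in a compact subset of $\mathcal C$. So $f$ is $L$-smooth and strongly convex-concave. Its saddle point is $0$, since $f=f_0$ near $0$.

At $z_0$ we have $F=F_0$ and $\mathbb J=\operatorname{diag}(\mathbb P_x,\mathbb P_y)$. Along $z(t)$, the momentum rotates with angular velocity $\omega$, so $\dot p=i\omega p$. The second identity in (11) is then exactly (2) at $t=0$. By invariance, (2) holds for all $t$.

On $\Gamma$ we have $|\nabla f|\ge\varepsilon$ and $\nabla_{xy}f=0$. For actions that are not convex, take $\Omega=0$, and the proof is complete.

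### B.5 Attraction

Assume now that the action is convex. Then $m_j>0$, and hence $b_j>0$.

The derivative of $\Lambda$ with respect to $\nabla f$ is $\hat u=(u_x,-u_y)$. It is not a multiple of $v_0$. Indeed, if it were, the second components in (10) would force $d_x=d_y=0$. Then $\hat u=(b_xv_x,-b_yv_y)$, and the two factors $b_x$ and $-b_y$ have opposite signs, a contradiction.

In (13), let $e\ne0$ be the projection of $\hat u$ onto $v_0^\perp$.

Pass to the rotating frame $z=\mathbb U_{\omega t}\zeta$. The Lagrangian becomes $e^{\mu t}\tilde\Lambda$, with

$$\tilde\Lambda(\zeta,\dot\zeta)=\Lambda\big(\dot\zeta+i\omega\zeta,\,F(\zeta)\big).$$

Every point of $\Gamma$ is now a rest point. At $(z_0,0)$, put

$$\mathbb M=\tilde\Lambda_{\dot\zeta\dot\zeta}\succ0,\qquad \mathbb B=\tilde\Lambda_{\dot\zeta\zeta},\qquad \mathbb C=\tilde\Lambda_{\zeta\zeta}.$$

The linearized equation is

$$\mathbb M(\ddot\delta+\mu\dot\delta)+(\mathbb B-\mathbb B^\top)\dot\delta+(\mu\mathbb B-\mathbb C)\delta=0. \tag{14}$$

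Substituting $\delta=e^{-\mu t/2}w$ gives

$$\mathbb M\ddot w+(\mathbb B-\mathbb B^\top)\dot w+\mathbb Ww=0,\qquad \mathbb W=\tfrac\mu2(\mathbb B+\mathbb B^\top)-\mathbb C-\tfrac{\mu^2}4\mathbb M. \tag{15}$$

The matrix $\mathbb W$ is symmetric, so (15) conserves the energy $\dot w^\top\mathbb M\dot w+w^\top\mathbb Ww$.

The parameter $\Omega$ does not change the first two derivatives of $f$ at $z_0$. It therefore enters (15) only through the term $\nabla^3f(z_0)[\hat u,\cdot,\cdot]$ of $\mathbb C$. By (13), for $w\perp v_0$,

$$w^\top\mathbb Ww=w^\top\mathbb W_0w+\Omega\big(|e|^2|w|^2+2(e\cdot w)^2\big),$$

where $\mathbb W_0$ is independent of $\Omega$ and $N$. Choose $\Omega$ so large that this form is positive definite on $v_0^\perp$, and only then choose $N$ in B.4. The energy is now positive definite on the hyperplane $\{(w,\dot w):w\perp v_0\}$ of phase space.

Let $\mathcal U$ be the real spectral subspace of (15) for the eigenvalues with positive real part. Solutions in $\mathcal U$ tend to zero as $t\to-\infty$, so their energy is zero. Hence $\mathcal U$ meets the hyperplane only at $0$, and $\dim\mathcal U\le1$.

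Since $\Gamma$ consists of rest points, $\delta\equiv v_0$ solves (14). This gives the eigenvalue $\mu/2$ of (15), which accounts for all of $\mathcal U$. Thus (14) has the algebraically simple eigenvalue $0$, and its other eigenvalues have real part at most $-\mu/2$.

The fixed and rotating frames coincide after one period $2\pi/\omega$. The orbit therefore has a simple Floquet multiplier $1$, and all its other multipliers have modulus at most $e^{-\pi\mu/\omega}<1$. By the Andronov–Witt theorem, a periodic orbit of a smooth autonomous equation with these multipliers attracts a neighborhood exponentially (Hartman, 1964, Chapter IX).

This proves (ii), and also (i) in the second case. ∎

## C Proof of Corollary 1

Let $f$ be the game that Theorem 1(ii) provides for the limiting action. The game $f_\varepsilon(z)=\varepsilon^2f(z/\varepsilon)$ satisfies the same Hessian bounds.

In the variable $z/\varepsilon$, the action of $\ell$ on $f_\varepsilon$ has the same dynamics as the action of the quotient in the hypothesis on $f$. By Taylor's theorem, that quotient converges with all derivatives on compact sets. The Euler–Lagrange vector fields thus converge in $C^1$ near the periodic orbit.

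By B.5, the limiting Poincaré map has a fixed point at which its derivative has spectral radius less than one. The implicit function theorem gives a nearby attracting fixed point for all small $\varepsilon$. ∎

## D Proof of Theorem 2

Translate so that $z^*=0$, and put $\gamma=\eta^2+d>0$. With $p=v+\eta F$, equation (2) becomes

$$\dot z=p-\eta F,\qquad \dot p=-\mu p+\mathbb J^\top(\eta p-\gamma F). \tag{16}$$

Let $\mathcal E=\frac12|p|^2+\frac\gamma2|F|^2$. Since $\dot F=\mathbb J(p-\eta F)$, the cross terms cancel:

$$\dot{\mathcal E}=-\mu|p|^2+\eta\,p^\top\mathbb Sp-\gamma\eta\,F^\top\mathbb SF\le-(\mu-\eta L)|p|^2-\gamma\eta\,F^\top\mathbb SF.$$

Thus $p$ and $F$ are bounded, and the solution is global. Also $p\in L^2(0,\infty)$. Since $|\mathbb SF|^2\le L\,F^\top\mathbb SF$, we have $\mathbb SF\in L^2(0,\infty)$ as well.

Set $G=F+\frac\eta\gamma p$. From (16) and $\mathbb J+\mathbb J^\top=2\mathbb S$,

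$$\dot G=\mathbb Jp-2\eta\,\mathbb SF+\tfrac\eta\gamma(\eta\mathbb J^\top p-\mu p)\in L^2(0,\infty).$$

Any $g\in L^2(0,\infty)$ satisfies $\int_0^t|g|=o(\sqrt t)$. Since $F\cdot z\ge0$, we have $\frac{d}{dt}\frac12|z|^2\le|p||z|$. Hence

$$|z(t)|\le|z(0)|+\int_0^t|p|=o(\sqrt t).$$

Now integrate the identity

$$\frac d{dt}(G\cdot z)=\dot G\cdot z-\eta|F|^2+O(|p|)$$

over $[0,t]$. The left side contributes $o(\sqrt t)$, the first term on the right contributes $o(t)$, and the last contributes $o(\sqrt t)$. So $\int_0^t|F|^2=o(t)$, and therefore $\int_0^t\mathcal E=o(t)$.

Because $\mathcal E$ is nonincreasing, it tends to zero. Hence $F\to0$. ∎

## E Proof of Theorem 3

For a continuous monotone map $F$ on Euclidean space and $\lambda>0$, the map $z\mapsto w=z+\lambda F(z)$ is a bijection (Minty, 1962). Moreover,

$$|(\mathbb I+\lambda\mathbb J)\xi|^2\ge|\xi|^2+\lambda^2|\mathbb J\xi|^2\qquad\text{for all }\xi.$$

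So this map is a diffeomorphism, and action (6) is convex. The same inequality shows that $\Phi(w):=F(z)$ satisfies $\|\nabla\Phi\|\le1/\lambda$.

In the coordinate $w$, the Lagrangian is $\frac12e^{\mu t}|\dot w+\eta\Phi(w)|^2$. Its equations of motion are

$$\dot w=p-\eta\Phi(w),\qquad \dot p=-\mu p+\eta\,\nabla\Phi^\top p.$$

Since $\eta/\lambda=\mu/2$, we get $|p(t)|\le e^{-\mu t/2}|p(0)|$.

For any saddle point $z^*$, we have $\Phi\cdot(w-z^*)=F\cdot(z-z^*)+\lambda|F|^2\ge\lambda|F|^2$. Therefore

$$\frac d{dt}\tfrac12|w-z^*|^2\le-\eta\lambda|F|^2+|p|\,|w-z^*|. \tag{17}$$

It follows that $w$ is bounded, the solution is global, and $F\in L^2(0,\infty)$. Since $\dot w$ is bounded and $\Phi$ is Lipschitz, $F$ is uniformly continuous in time. Hence $F\to0$.

A cluster point $\bar w$ of $w(t)$ satisfies $\Phi(\bar w)=0$, so it is a saddle point. Applying (17) with $z^*=\bar w$ gives, for $t\ge t_0$,

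$$|w(t)-\bar w|\le|w(t_0)-\bar w|+\int_{t_0}^\infty|p|.$$

Taking $t_0\to\infty$ along a sequence with $w(t_0)\to\bar w$ shows that $w(t)\to\bar w$. Thus $z=w-\lambda F\to\bar w$. ∎

## F The Optimistic Equation

Take $z^*=0$ and $q\mu>1$, and let

$$\mathcal E=\tfrac12|v+\mu z+qF|^2+\tfrac{q\mu}2|v|^2.$$

Along (7), we have $\frac d{dt}(v+\mu z+qF)=-F$. Monotonicity then gives

$$\dot{\mathcal E}\le-q|F|^2-(1+q\mu)\,F\cdot v-q\mu^2|v|^2.$$

This quadratic form is negative definite, because $1+q\mu<2q\mu$.

Thus $v$ and $\mu z+qF$ are bounded, and $F\in L^2$. Since $|\mu z+qF|\ge\mu|z|$, the position is bounded too. The solution is therefore global and $F$ is uniformly continuous in time, so $F\to0$. ∎
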